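\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{framed,fullpage,hyperref}

\title{Finding Structured Low-Rank Matrices in Polynomial Time,\\ Down to the Transversality Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Qi}{\mathbb Q(i)}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\D}{\mathcal D_r}
\newcommand{\Db}{\overline{\mathcal D}_r}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\av}{av}

\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}

\begin{document}
\maketitle

\begin{abstract}
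The Newton iteration of Schost and Spaenlehauer converges quadratically to a
matrix of rank $r$ in a space $E$ of $p\times q$ matrices, if it starts near a
transversal solution. For linear $E$, transversality requires
$\dim E>(p-r)(q-r)$. We prove that over the complex numbers this inequality
alone makes it tractable to find a low-rank matrix in $E$. A deterministic
algorithm computes a matrix of $E$ at relative distance at most $\varepsilon$
from rank $r$, in worst-case time polynomial in the input length and
$\log(1/\varepsilon)$. It needs no starting point and no assumption of
genericity or conditioning. The threshold is exact: one dimension lower, the
problem is NP-hard. We also show that three complex trial steps per iteration
make the residual of the Newton iteration tend to zero from every starting
point, at a rate independent of $E$. The polynomial-time algorithm rests on an
effective maximum modulus principle. It applies to the intersection of
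arbitrary projective varieties of complementary dimensions, each given by a
smooth point and local equations.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

Structured Low-Rank Approximation (SLRA) asks for a matrix of rank $r$ that lies
in a given linear or affine space $E$ and is close to given data. Schost and
Spaenlehauer~\cite{SS} designed an iteration, {\tt NewtonSLRA}, that applies to
every structure $E$. They proved that it converges quadratically near any point
where $E$ meets the manifold of rank $r$ matrices transversally. Such a theorem
presupposes that the neighborhood of a solution has been reached. We study
whether it can be reached.

Throughout, $1\le r<\min(p,q)$, matrices are complex and of size $p\times q$,
and $\norm{\cdot}$ is the Frobenius or Euclidean norm. Let $\D$ be the set of
matrices of rank $r$, and $\Db$ the set of those of rank at most $r$. We write
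$$c=(p-r)(q-r),\qquad \delta(M)=\dist(M,\Db),$$
so that $c$ is the codimension of $\Db$. A linear space $E$ and the tangent space
to $\D$ at a point $\zeta\in E\cap\D$ both contain the line $\C\zeta$.
Transversality therefore requires $\dim E>c$; we call this inequality the
\emph{transversality threshold}. By the projective dimension theorem, it also
guarantees that $E\cap\Db\neq\{0\}$. So the following problem always has a
solution.

\begin{framed}
\noindent{\bf Problem 1 -- Structured low-rank matrix.}
Given a linear space $E$ with $\dim E>c$ and $\varepsilon\in(0,1)$, find a
nonzero $M\in E$ such that $\delta(M)\le\varepsilon\norm M$.
\end{framed}

Here $\varepsilon$ is a backward error: the truncated SVD of $M$ lies exactly in
a space whose angle with $E$ has sine at most $\varepsilon$. For $\dim E=c+1$
this is the well-defined case of the MinRank problem~\cite{FSS}. When moreover
$r=\min(p,q)-1$, it is the rectangular multiparameter eigenvalue
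problem~\cite{PV}.

Problem 1 is easy when $E$ is large enough that one can fix the row space and
solve a linear system. For $n\times n$ matrices of corank $k$, this takes
$\dim E>kn$, whereas the threshold is $\dim E>k^2$. At the threshold, the generic
number of solutions up to scaling is the degree of $\Db$. Already for $r=1$ it
equals $\binom{p+q-2}{p-1}$.

\subsection{Main results}

Running times refer to Turing machines, with numerical input in $\Qi$. The number
$\mu(E)\ge0$ used below is defined in \eqref{eq:mu}. It is positive exactly when
all nonzero points of $E\cap\Db$ have rank $r$ and are transversal. This holds
for a generic $E$ of dimension $c+1$.

\begin{main}\label{A}
A deterministic algorithm solves every instance of Problem 1 in time polynomial
in $\log(1/\varepsilon)$ and in the bit length of a basis of $E$. If
$\varepsilon\le\mu(E)/25$, then {\tt NewtonSLRA}, started at the output,
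converges quadratically to a point of $E\cap\D$.
\end{main}

Thus the basin of an exact solution is reached at a cost polynomial in the
\emph{logarithm} of the condition number $1/\mu(E)$. The exponents in
Theorem~\ref{A} are large, and we make no claim of practical efficiency. Its
first-order counterpart, {\tt GlobalSLRA} (Algorithm~\ref{alg:global}), is simple:
it adds at most three SVDs to an iteration of {\tt NewtonSLRA}.

\begin{main}\label{B}
Let $E$ be linear with $\dim E>c$, and let $M_0\in E$ have norm $1$. The iterates
$M_k$ of {\tt GlobalSLRA} are unit matrices of $E$, and for $k\ge1$,
$$\delta(M_k)\le\Big(\frac{\min(p,q)-r}{k}\Big)^{1/4}.$$
Moreover $\sigma_{r+1}(M_k)\le\varepsilon$ for some
$k\le\lceil\frac54\varepsilon^{-4}\rceil$. If an accumulation point of $(M_k)$ has
rank $r$ and is transversal, in particular if $\mu(E)>0$, then the sequence
converges, ultimately quadratically.
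\end{main}

For affine structures we also control the distance to the starting point.

\begin{main}\label{C}
Let $E$ be affine with $\dim E\ge c$, let $X_0\in\D$, and let $\rho,\varepsilon>0$.
In deterministic time polynomial in the bit length of these data, one can compute
$X\in\D$ such that
$$\norm{X-X_0}\le3\rho,\qquad \dist(X,E)\le3\dist(X_0,E),$$
and either $\dist(X,E)\le\varepsilon$ or $\norm{X-X_0}\ge\rho$.
\end{main}

Suppose that no matrix of rank $r$ in the shell $\rho\le\norm{X-X_0}\le3\rho$ is
within $3\dist(X_0,E)$ of $E$. Then the output is within $\rho$ of $X_0$ and within
$\varepsilon$ of $E$. This hypothesis, of Rouch\'e type, involves neither angles nor
curvature. It holds near every isolated point of $E\cap\Db$, however singular. It
also holds for every $X_0$, with $\rho$ large, if the direction of $E$ contains no
nonzero matrix of rank at most $r$. (The latter condition excludes matrix
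completion.)

Like the local theory of~\cite{SS}, our method is not tied to determinantal
varieties. Call an irreducible variety \emph{presented} if we are given one smooth
point of it and local equations at that point (Definition~\ref{def:pres}). The
equations may have arbitrary other components.

\begin{main}\label{Dthm}
Let $\V_1\subset\C^{n_1}$ and $\V_2\subset\C^{n_2}$ be presented cones with
$\dim\V_1+\dim\V_2>n_2$. Let $A:\C^{n_1}\to\C^{n_2}$ be a homogeneous polynomial map
of positive degree. In deterministic time polynomial in the input size and
$\log(1/\varepsilon)$, one can compute $x$ such that
$$\tfrac12\le\norm x\le1,\qquad\dist(x,\V_1)\le\varepsilon,\qquad
\dist(A(x),\V_2)\le\varepsilon .$$
\end{main}

When $A$ is the identity, this is an effective projective dimension theorem. When
$\V_1=\C^{n_1}$ and $\V_2=\Db$, it covers nonlinear structures, that is, the
generalized MinRank problem of~\cite{FSS}. Homogeneous polynomial systems are the
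case $\V_2=\{0\}$.

Theorem~\ref{A} has three restrictions: the dimension bound, the complex field, and
the fact that the output need not be near a prescribed matrix. Unless
$\mathrm P=\mathrm{NP}$, none can be removed.

\begin{main}\label{Ethm}
The following problems are NP-hard, already for $r=1$.
\begin{enumerate}
\item[(i)] Given a linear space $E$ of dimension $c$ and a rational
$\varepsilon>0$, distinguish the case $E\cap\D\ne\emptyset$ from the case where
$\delta(M)>\varepsilon\norm M$ for all nonzero $M\in E$.
\item[(ii)] The same problem for real matrices, with $\dim E>c$.
\item[(iii)] Given a linear space $E$ of dimension $c+1$ with $\mu(E)>0$, and
$M\in E$, approximate $\dist(M,E\cap\Db)$ within a factor $2^{(pq)^a}$, where $a$ is
any fixed constant.
\end{enumerate}
\end{main}

The idea behind the algorithms is to keep the residual fixed and make the matrix
large. Above the threshold, the matrices of rank $r$ with a given component
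orthogonal to $E$ form a complex variety of positive dimension. Such a variety is
unbounded, and far away on it the \emph{relative} residual is small. We travel along
a curve in this variety by Taylor steps of high order. No path is prescribed. The
phase of each step is chosen to decrease a superharmonic potential. The main point
is that whatever forces a step to be short also makes this potential strictly
superharmonic, so that short steps achieve the same guaranteed decrease as long
ones. One further term in the potential keeps us on the right component of the
equations.

\subsection{Related works}

Alternating projections for SLRA are due to Cadzow~\cite{Cad}, and their local
linear convergence was proved in~\cite{LM}. The quadratic rate of~\cite{SS} was
recently extended to clean intersections by Zheng and Chen~\cite{ZC}; see
also~\cite{CHH}. These results are local.

Global methods for general structures include Gr\"obner bases~\cite{FSS}, symbolic
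and numerical homotopies~\cite{HSSV,PV}, and the computation of all critical points
of the distance~\cite{OSS}. They compute all solutions, so their cost is exponential
in general. Johnston, Lovitz and Vijayaraghavan~\cite{JLV} recover planted points of a
variety from generic spaces whose dimension is below the threshold. MinRank with no
restriction on the dimension is NP-hard~\cite{BFS}.

The solutions of Smale's 17th problem~\cite{BP,BC,Lai} and their extension to
structured systems~\cite{BCL} compute one zero of a square system, in polynomial time
for random input. Aldi, Gharibian and Rudolph~\cite{AGR} study B\'ezout's theorem as a
worst-case search problem, and record the homogeneous case as open. Even a worst-case
solver for square systems would not directly give Theorem~\ref{A}. The natural $c$
equations for $\Db$ are the minors bordering a fixed $r\times r$ block. They also
vanish on all matrices whose first $r$ rows are dependent, a set of codimension only
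$q-r+1$.

Several ingredients have antecedents. Averaging over the phase of a complex tangent
vector is the idea of Frankel's proof of the projective dimension theorem~\cite{Fra}.
Second-order steps are used for random real systems in~\cite{MS}, and martingales on
complex fibers in~\cite{Kla}. Lemma~\ref{lem:strict} is a form of complex uniform
convexity~\cite{DGT}. High-order predictors are used in certified path
tracking~\cite{GL}. Our step length and Proposition~\ref{prop:alpha} are modeled on
Smale's point estimates~\cite{Sma}. The reduction for Theorem~\ref{Ethm}(i) is related
to Khachiyan's proof that testing general position is hard~\cite{Kha}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:global} describes
{\tt GlobalSLRA} and proves Theorem~\ref{B}. Section~\ref{sec:max} proves the
effective maximum principle. Section~\ref{sec:app} deduces Theorems~\ref{A},
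\ref{C} and~\ref{Dthm} from it, and proves Theorem~\ref{Ethm}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic facts}

Fix an SVD of $M$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. In the bases of
singular vectors,
$M=\left(\begin{smallmatrix}\Sigma_1&0\\0&\Sigma_2\end{smallmatrix}\right)$, where
$\Sigma_1$ has size $r\times r$. Let $\widetilde M$ be obtained by setting $\Sigma_2=0$.
By the Eckart--Young theorem, $\delta(M)=\norm{\Sigma_2}$. Let $T_M$ be the space of
matrices whose lower right block is zero in these bases, and let $N_M=T_M^\perp$. When
$\sigma_r>0$, these are the tangent and normal spaces to $\D$ at $\widetilde M$.
Orthogonal projections are denoted by $\Pi$.

For linear $E$, one iteration of {\tt NewtonSLRA} is the map
$\varphi(M)=\Pi_{E\cap T_M}(M)$. Put
$$\alpha(M)=\min\{\norm{\Pi_E Z}: Z\in N_M,\ \norm Z=1\}\in[0,1].$$
This number is positive exactly when $E$ and $T_M$ are transversal. We define
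\begin{equation}\label{eq:mu}
\beta(M)=\frac{\delta(M)}{\alpha(M)^2\sigma_r(M)},\qquad
\mu(E)=\min_{M\in E,\ \norm M=1}\max\{\delta(M),\,\alpha(M)^2\sigma_r(M)\}.
\end{equation}
Here $\beta=\infty$ if the denominator vanishes. The minimum also ranges over all
SVDs of $M$, and is attained by compactness.

\begin{lem}\label{lem:second}
Let $\sigma_r(M)>0$ and $Y\in T_M$. There are matrices $Z_0,Z_1$, with
$\norm{Z_0}=\delta(M)$ and $\norm{Z_1}\le\norm Y^2/(2\sigma_r(M))$, such that
$$\delta(M+tY)\le\norm{Z_0-t^2Z_1}\qquad\text{for all }t\in\C.$$
\end{lem}
\begin{proof}
Write $Y=\left(\begin{smallmatrix}Y_{11}&Y_{12}\\Y_{21}&0\end{smallmatrix}\right)$ and set
$$K=\begin{pmatrix}-t\Sigma_1^{-1}Y_{12}\\ I_{q-r}\end{pmatrix},\qquad
Z_0=\begin{pmatrix}0\\ \Sigma_2\end{pmatrix},\qquad
Z_1=\begin{pmatrix}Y_{11}\\Y_{21}\end{pmatrix}\Sigma_1^{-1}Y_{12}.$$
Then $(M+tY)K=Z_0-t^2Z_1$. The bound on $Z_1$ follows from $ab\le(a^2+b^2)/2$. The matrix
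$Q=K(K^*K)^{-1/2}$ has orthonormal columns, so $(M+tY)(I-QQ^*)\in\Db$. Since
$K^*K\succeq I$, we get $\delta(M+tY)\le\norm{(M+tY)Q}\le\norm{(M+tY)K}$.
\end{proof}

\subsection{Programs and presentations}\label{sec:programs}

Polynomials are given by division-free straight-line programs with constants in $\Qi$.
The \emph{size} of a program is its bit length plus the largest formal degree of a gate,
where variables and constants have formal degree $1$.

By induction on the gates, a polynomial of size $L$ has degree at most $L$, and its
coefficients have $\ell_1$-norm and common denominator at most $2^{\poly(L)}$. So on a ball
of radius $2^{\poly(L)}$ about the origin, the polynomial and its derivatives have
computable bounds $2^{\poly(L)}$. It can be evaluated exactly in polynomial time at points
with coordinates in $\Qi$ or $\Qi[t]$. Partial derivatives and determinants~\cite{Ber} of
such polynomials have programs of size $\poly(L)$.

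\begin{defi}\label{def:pres}
Let $\V\subset\C^n$ be an irreducible variety of dimension $s$. A \emph{presentation} of
$\V$ consists of polynomials $F=(F_1,\dots,F_{n-s})$ vanishing on $\V$, and a point
$x_0\in\V\cap\Qi^n$ at which the Jacobian matrix of $F$ has rank $n-s$.
\end{defi}

We split the coordinates as $x=(x',x'')\in\C^s\times\C^{n-s}$, in such a way that
$J=\det(\partial F/\partial x'')$ is nonzero at $x_0$. If $s=n$, then $J=1$. A product of
presented varieties is presented.

Any $X_0\in\D$ with entries in $\Qi$ gives a presentation of $\Db$. Permute rows and
columns so that its leading $r\times r$ block is invertible. Let $F$ consist of the $c$
minors of order $r+1$ containing the block $X_{11}$, and let $x''=X_{22}$. Then
$J=\det(X_{11})^c$. Where $J\neq0$, the equations read $X_{22}=X_{21}X_{11}^{-1}X_{12}$.

\subsection{A strict mean value inequality}

We write $\av$ for the mean value on the unit circle. Recall that $\log\norm H$ is
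subharmonic for every polynomial map $H:\C\to\C^2$.

\begin{lem}\label{lem:strict}
Let $H:\C\to\C^2$ be polynomial with $H(0)\neq0$, and suppose that
$\ell=U-\log\norm H^2\ge1$ on the closed unit disc, for some real $U$. Then
$\av\ell\le\ell(0)$ and $\av\sqrt\ell\le\sqrt{\ell(0)}$. If moreover
$\norm{H'(0)}\ge\norm{H(0)}/12$, then
$$\av\sqrt\ell\le\sqrt{\ell(0)}-2^{-25}\ell(0)^{-3/2}.$$
\end{lem}
\begin{proof}
Let $a=\ell(0)$ and $v=a-\ell=\log(\norm H^2/\norm{H(0)}^2)$. Subharmonicity gives
$\av v\ge0$, which is the first claim. We have the identity
$$\sqrt\ell=\sqrt a-\frac v{2\sqrt a}-\frac{(\sqrt a-\sqrt\ell)^2}{2\sqrt a},$$
and $\sqrt a-\sqrt\ell\ge v/(2\sqrt a)$ wherever $v\ge0$. With $v_+=\max(v,0)$, it follows
that
$$\av\sqrt\ell\le\sqrt a-\frac{(\av v_+)^2}{8a^{3/2}}.$$
This gives the second claim. Under the extra hypothesis, Parseval's formula shows that
$e^v$ has mean at least $1+1/576$ on the circle of radius $1/2$. So $v\ge1/577$ at some
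point of that circle. The Poisson kernel at that point is at most $3$, whence
$\av v_+\ge1/1731>2^{-11}$.
\end{proof}

\section{Algorithm {\tt GlobalSLRA}}\label{sec:global}

In this section $E$ is linear and $\dim E>c$, so that $E\cap T_M\neq\{0\}$ for every $M$.
Algorithm~\ref{alg:global} accepts the Newton step if it halves the relative residual.
Otherwise it adds to $M$ a small complex multiple of the Newton iterate.

\begin{algorithm}[ht]
\caption{one iteration of {\tt GlobalSLRA}}\label{alg:global}
\begin{algorithmic}[1]
\Procedure{\tt GlobalSLRA}{$M\in E$ with $\norm M=1$}
\State {\bf if} $\delta(M)=0$ {\bf then return} $M$
\State $Y\gets\varphi(M)/\norm{\varphi(M)}$, or any unit matrix of $E\cap T_M$ if $\varphi(M)=0$
\State {\bf if} $\delta(Y)\le\delta(M)/2$ {\bf then return} $Y$\label{line:accept}
\State $\tau\gets\sqrt2\,\delta(M)\,\sigma_r(M)$
\State $M_\omega\gets(M+\omega\tau Y)/\norm{M+\omega\tau Y}$ for each $\omega$ with $\omega^3=1$
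\State {\bf return} an $M_\omega$ for which $\delta(M_\omega)$ is smallest
\EndProcedure
\end{algorithmic}
\end{algorithm}

We first give a version of the local theorem of~\cite{SS} whose hypothesis can be checked
at the current point.

\begin{prop}\label{prop:alpha}
Let $M\in E$ satisfy $\beta=\beta(M)\le1/25$. Then $\varphi^k(M)$ converges to a transversal
point $M_\infty\in E\cap\D$, and
$$\norm{\varphi^k(M)-M_\infty}\le2\beta^{2^k-1}\,\delta(M)/\alpha(M).$$
Each iteration at least halves the ratio $\delta(\cdot)/\norm\cdot$.
\end{prop}
\begin{proof}
Write $\delta,\alpha,\sigma$ for the values of $\delta,\alpha,\sigma_r$ at $M$, and use primes
for the values at $M'=\varphi(M)$. Let $\eta=\delta/\alpha=\beta\alpha\sigma$.

The map $\Pi_{N_M}:E\to N_M$ has a right inverse of norm at most $1/\alpha$, so
$\norm{M'-M}\le\eta$. Write $M'=\widetilde M+Y$ with $Y\in T_M$. Since
$M-\widetilde M\perp Y$, we have $\norm Y\le\eta$. Lemma~\ref{lem:second}, applied at
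$\widetilde M$ with $t=1$, and Weyl's inequality give
$$\delta'\le\eta^2/(2\sigma)=\beta\delta/2,\qquad\sigma'\ge(1-\beta)\sigma .$$

Let $\Delta=\widetilde{M'}-\widetilde M$, so that $\norm\Delta\le\eta+\delta'\le\frac54\eta$.
Let $P,P'$ be the projectors on the column spaces of $\widetilde M,\widetilde{M'}$. They have
the same rank, and $(I-P')\widetilde M=-(I-P')\Delta$. So $P-P'$ has operator norm at most
$\norm\Delta/\sigma$. The same holds for the row spaces. Hence $\Pi_{N_M}-\Pi_{N_{M'}}$ has
operator norm at most $\theta=\frac52\beta\alpha$, and
$$\alpha'\ge\alpha(1-\theta)-\theta\ge(1-5\beta)\alpha.$$
Therefore
$$\beta'\le\frac{\beta^2}{2(1-\beta)(1-5\beta)^2}\le\beta^2,\qquad\eta'\le\beta\eta .$$
By induction, the step from $\varphi^k(M)$ has length at most $\beta^{2^k-1}\eta$. Also
$\delta$ tends to $0$, while $\alpha$ and $\sigma_r$ stay bounded away from $0$. Summing the
steps gives the estimate. The last claim follows from $\delta'\le\beta\delta/2$ and
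$\norm{M'}\ge(1-\beta)\norm M$.
\end{proof}

\paragraph{Proof of Theorem~\ref{B}.}
Consider one iteration, with $\delta=\delta(M)>0$ and $\sigma=\sigma_r(M)$. Let $\delta'$ be the
residual of the output; we may assume $\delta'>0$. We claim that
\begin{equation}\label{eq:gain}
\delta'^{-2}\ge\delta^{-2}+\tfrac45\sigma^2 .
\end{equation}
This is clear if the test in line~\ref{line:accept} succeeds. Otherwise let
$a=\delta^2\sigma^2$. Since $\delta^2+\sigma^2\le1$, we have $a\le1/4$ and $\tau<1$. Both
$\omega$ and $\omega^2$ sum to zero over the cube roots of unity. So Lemma~\ref{lem:second}
gives
\begin{align*}
\frac13\sum_\omega\delta(M+\omega\tau Y)^2&\le\delta^2+\frac{\tau^4}{4\sigma^2}=\delta^2(1+a),\\
\frac13\sum_\omega\norm{M+\omega\tau Y}^2&=1+\tau^2=1+2a .
\end{align*}
Hence $\delta'^2\le\delta^2(1+a)/(1+2a)$, which implies \eqref{eq:gain}.

Let $\nu=\min(p,q)-r$. Since $\delta^2\le\nu\sigma^2$, squaring \eqref{eq:gain} gives
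$\delta'^{-4}\ge\delta^{-4}+1/\nu$. This proves the first bound. If
$\sigma_{r+1}(M_j)>\varepsilon$ for all $j\le k$, then \eqref{eq:gain} gives
$\varepsilon^{-2}>\delta(M_k)^{-2}\ge\frac45k\varepsilon^2$. This proves the second.

Finally, $\beta$ tends to $0$ near a transversal point of $E\cap\D$. If such a point is an
accumulation point, some iterate has $\beta\le1/25$. The map $\varphi$ commutes with scaling.
By Proposition~\ref{prop:alpha}, all later iterates are therefore the normalized iterates of
{\tt NewtonSLRA}, and they converge quadratically.\qed

\section{An effective maximum principle}\label{sec:max}

On a complex variety of positive dimension, the maximum modulus of a polynomial over a ball is
attained on the boundary. The next theorem finds a boundary point that is almost as good as a
given interior point.

\begin{theo}\label{theo:max}
Let $(F,x_0)$ present a variety $\V\subset\C^n$ of dimension $s$. Let $f=(f_1,\dots,f_m)$ be
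polynomials with $m<s$, let $g$ be a polynomial with $g(x_0)\ne0$, and let $R,\varepsilon>0$ be
rational. In deterministic polynomial time one can compute $x\in\Qi^n$ such that
$$R\le\norm{x-x_0}\le2R,\qquad\norm{f(x)-f(x_0)}\le\varepsilon,\qquad|g(x)|\ge|g(x_0)|/2,$$
and such that some $y\in\V$ satisfies $y'=x'$, $J(y)\neq0$ and $\norm{y-x}\le\varepsilon$.
\end{theo}

We deduce it from a statement about flows in complex time. For a polynomial vector field
$W=(W_1,\dots,W_n)$, let $\partial=\sum_jW_j\,\partial/\partial x_j$.

\begin{prop}\label{prop:flow}
Let $W$, $f=(f_1,\dots,f_m)$ and $g$ be polynomial, with $\partial f=0$. Let $x_0\in\Qi^n$ satisfy
$W(x_0)\ne0$ and $g(x_0)\neq0$, and let $R,\varepsilon>0$ be rational. In deterministic polynomial
time one can compute $x\in\Qi^n$ with $\norm{x-x_0}\ge R$, joined to $x_0$ by a continuous path
all of whose points $z$ satisfy
$$\norm{z-x_0}\le2R,\qquad\norm{f(z)-f(x_0)}\le\varepsilon,\qquad|g(z)|\ge|g(x_0)|/3 .$$
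\end{prop}

\subsection{The potential and the algorithm}

After a translation and a dilation we may assume that $x_0=(1,\dots,1)$ and $R=n$. We may also
assume that $g(x_0)=1$ and $W_1(x_0)\ne0$. Let $L$ be the size of the resulting input, and let
$\B=\{\norm x\le4n\}$. Let $B\ge1$, with $\log B\le\poly(L)$, bound $\norm f$ and $|g|$ on $\B$.
An integer $N\ge2$ will be fixed in \eqref{eq:N}.

Let $u_0=g$, and let $u_1,\dots,u_n$ be the coordinate functions. Put
$u_{j,k}=\partial^ku_j/k!$. Then $u_{j,k}(x)$ is the $k$-th Taylor coefficient of $u_j$ along the
trajectory of $W$ through $x$. Define
$$\gamma_x(t)=\Big(\sum_{k=0}^Nu_{j,k}(x)t^k\Big)_{1\le j\le n},\qquad
\lambda(x)=\max_{\substack{0\le j\le n\\1\le k\le N}}
\left|\frac{u_{j,k}(x)}{u_j(x)}\right|^{1/k}.$$
The curve $\gamma_x$ is the truncated trajectory, and $1/\lambda(x)$ will set the step length.

The potential is built from the $(n+1)N$ polynomial maps
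$$h_{j,k}=\big(u_{j,k},\;u_jw^k\big):\C^n\to\C^2\qquad(0\le j\le n,\ 0\le k<N),
\qquad w=\frac{W_1}{4n}.$$
The second component only serves to make $h_{j,k}(x_0)\neq0$.

One application of $\partial$ to a polynomial $u$ raises its degree by at most $\max_j\deg W_j$. It
multiplies the $\ell_1$-norm of the coefficients by at most $(\deg u)\max_j\norm{W_j}_{1}$. Also
$\norm{h_{j,k}(x_0)}\ge|w(x_0)|^k$. So we can compute an integer $U\le\poly(L,N)$ such that every
$h=h_{j,k}$ satisfies
$$\deg h\le U,\qquad\sup_\B\norm h^2\le e^{U-1},\qquad\norm{h(x_0)}^2\ge e^{-U},$$
and such that $f$ and all the $h_{j,k}$ are $e^U$-Lipschitz on $\B$. Set
$$\ell_{j,k}=U-\log\norm{h_{j,k}}^2,\qquad K=2(n+1)NU,\qquad
\Psi=K\ell_{0,0}+\sum_{j,k}\sqrt{\ell_{j,k}}\,.$$
On $\B$ each $\ell_{j,k}$ takes values in $[1,\infty]$, and $\ell_{j,k}(x_0)\le2U$. Hence
\begin{equation}\label{eq:start}
\Psi(x_0)\le K\ell_{0,0}(x_0)+K\le P,\qquad\text{where }P=(2U+1)K.
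\end{equation}

The remaining parameters are
$$\kappa=2^{-25}P^{-3},\qquad Q=4P^3/\kappa,\qquad T=2P/\kappa,\qquad b=100P^2 .$$
We take for $N$ the least integer $N\ge2$ such that
\begin{equation}\label{eq:N}
3BT\,2^{-N}\le\min(\varepsilon,1/20).
\end{equation}
Since $T\le\poly(L,N)$ and $B$ does not depend on $N$, we have $N\le\poly(L)$. So $U,P,Q,T,b$ and
$1/\kappa$ are all bounded by a polynomial in $L$.

\begin{algorithm}[ht]
\caption{{\tt Escape}}\label{alg:escape}
\begin{algorithmic}[1]
\State $x\gets x_0$
\While{$\norm{x-x_0}<n$}
\State $\tau\gets$ the power of two such that $1/8<\tau\lambda(x)\le1/4$
\For{each $Q$-th root of unity $\omega$}
\State $z_\omega\gets$ a point within $2^{-b}$ of $\gamma_x(\tau\omega)$, with dyadic coordinates of $O(b)$ bits
\State compute $\Psi(z_\omega)$, which may be infinite, with error at most $\kappa/16$
\EndFor
\State $x\gets$ a point $z_\omega$ with smallest computed value
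\EndWhile
\State {\bf return} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of one iteration}

\begin{prop}\label{prop:one}
Suppose that $\norm{x-x_0}<n$ and $\Psi(x)\le\Psi(x_0)$. Then the next iterate $x^+$ is well defined,
and $\Psi(x^+)\le\Psi(x)-\kappa/2$. It is joined to $x$ by a path all of whose points $z$ satisfy
$$\norm{z-x_0}\le2n,\qquad\norm{f(z)-f(x)}\le2B\,2^{-N},\qquad|g(z)|\ge1/3 .$$
\end{prop}

We prove this in six steps, writing $\gamma=\gamma_x$ and $\lambda=\lambda(x)$.

\paragraph{Step 1: The disc stays in $\B$.}
As $\Psi(x)$ is finite, no $h_{j,k}$ vanishes at $x$. For $k=0$ this gives $u_j(x)\neq0$. For
$j=k=1$ it gives $W_1(x)\ne0$. Hence $0<\lambda<\infty$. We have
$|u_{j,k}(x)|\le\lambda^k|u_j(x)|$ and $\norm x\le2n$. Summing geometric series gives
\begin{equation}\label{eq:disc}
\gamma(t)\in\B\quad\text{for }|t|\le2\tau,\qquad
\norm{\gamma(t)-x}\le2n/3\quad\text{for }|t|\le\tau .
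\end{equation}

\paragraph{Step 2: One of the maps $h_{j,k}$ varies at the scale of the step.}
Let $(j,k)$ attain the maximum in the definition of $\lambda$, and let $h=h_{j,k-1}$. We have
$|u_{j,k-1}(x)|\le\lambda^{k-1}|u_j(x)|$ and $|w(x)|\le|u_{1,1}(x)/u_1(x)|\le\lambda$. Since
$\partial u_{j,k-1}=ku_{j,k}$, it follows that
$$\norm{h(x)}\le\sqrt2\,\lambda^{k-1}|u_j(x)|,\qquad
\norm{\partial h(x)}\ge\lambda^k|u_j(x)| .$$
Let $H(\zeta)=h(\gamma(\tau\zeta))$. As $\gamma'(0)=W(x)$, we get
$$\norm{H'(0)}=\tau\norm{\partial h(x)}\ge\frac{\tau\lambda}{\sqrt2}\norm{H(0)}
\ge\frac{\norm{H(0)}}{12}.$$

\paragraph{Step 3: The potential decreases on average.}
Apply Lemma~\ref{lem:strict} to each map $\zeta\mapsto h_{j,k}(\gamma(\tau\zeta))$. No term of $\Psi$
has a mean on the unit circle larger than its value at $x$. The term $\sqrt\ell$ attached to the map
of Step~2 is at most $P$ at $x$, so its mean is smaller by at least $2^{-25}P^{-3}$. Thus
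$$\av\Psi(\gamma(\tau\,\cdot))\le\Psi(x)-\kappa .$$

\paragraph{Step 4: It decreases at a root of unity.}
Let $\widehat\Psi$ be obtained from $\Psi$ by replacing each term with its minimum with $P$. There
are at most $K$ terms. On the circle, each is a monotone function of a trigonometric polynomial
$\norm{h(\gamma(\tau e^{i\theta}))}^2$ of degree at most $NU$. So each term is monotone on at most
$2NU$ arcs covering the circle, with values in $[0,P]$. The total variation of
$\widehat\Psi(\gamma(\tau e^{i\theta}))$ is therefore at most $K\cdot2NU\cdot P\le P^3$.

Its mean over the $Q$-th roots of unity thus differs from its mean over the circle by at most
$P^3/Q=\kappa/4$. Since $\widehat\Psi\le\Psi$, some root $\omega$ satisfies
$$\widehat\Psi(\gamma(\tau\omega))\le\Psi(x)-3\kappa/4<P.$$
No term is truncated at this point, so the same bound holds for $\Psi$.

\paragraph{Step 5: Rounding.}
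At the point of Step~4 every $\ell_{j,k}$ is at most $P^2$, so $\norm{h_{j,k}}\ge e^{-P^2/2}$. Passing
to $z_\omega$ changes each $h_{j,k}$ by a relative amount of at most
$e^{U+P^2/2}2^{-b}\le2^{-97P^2}$. It therefore changes $\Psi$ by at most
$6P\,2^{-97P^2}\le\kappa/8$. Comparing approximate values costs another $\kappa/8$. Hence
$\Psi(x^+)\le\Psi(x)-\kappa/2$.

\paragraph{Step 6: The path.}
Write $x^+=z_\omega$, where $\omega$ is now the root chosen by the algorithm. Follow
$\gamma(t\omega)$ for $0\le t\le\tau$, and then the segment to $x^+$. By \eqref{eq:disc}, this path
stays within $2n$ of $x_0$. Along the segment, $f$ and $g$ change by at most $2^{-N}$.

The curve $\gamma$ agrees with the trajectory of $W$ modulo $t^{N+1}$, and $\partial f=0$. So
$f(\gamma(t))-f(x)$ vanishes to order $N+1$ at $0$. It is bounded by $2B$ for $|t|\le2\tau$. By
Schwarz's lemma, it is bounded by $B2^{-N}$ for $|t|\le\tau$. This proves the bound on $f$.

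From $K\ell_{0,0}(x)\le\Psi(x)\le\Psi(x_0)$ and \eqref{eq:start} we get
$\ell_{0,0}(x)\le\ell_{0,0}(x_0)+1$. This means that $|g(x)|\ge e^{-1/2}>3/5$. Let
$S(t)=\sum_{k\le N}u_{0,k}(x)t^k$. For $|t|\le\tau$ we have $|S(t)|\ge\frac23|g(x)|\ge\frac25$. The
difference $g(\gamma(t))-S(t)$ vanishes to order $N+1$, and is bounded by $3B$ for $|t|\le2\tau$.
Schwarz's lemma and \eqref{eq:N} now give $|g|\ge\frac25-3B2^{-N}>\frac13$ on the whole path.\qed

\subsection{Termination and correctness}

\paragraph{Proof of Proposition~\ref{prop:flow}.}
By induction, Proposition~\ref{prop:one} applies at every iteration. Since $0\le\Psi\le P$ along the
iterates, there are at most $T$ iterations. By \eqref{eq:N}, the concatenated path has the required
properties.

It remains to bound the cost of an iteration. All iterates and candidates have polynomial bit
length. So do the numbers $u_{j,k}(x)$, because $u_{j,k}$ has polynomial degree, and its coefficients
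have $\ell_1$-norm and common denominator at most $2^{\poly(L)}$. The coefficients $c_k$ of $\gamma_x$
are computed exactly from $c_0=x$ and
$$(k+1)c_{k+1}=[t^k]\,W(c_0+\dots+c_kt^k).$$
The $u_{0,k}(x)$ are the first coefficients of $g(\gamma_x(t))$. The step $\tau$ is found by exact
comparisons. Roots of unity, logarithms and square roots are needed only to polynomially many
bits.\qed

\paragraph{Proof of Theorem~\ref{theo:max}.}
\emph{The vector field.}
We first arrange that the Jacobian matrix of $(F,f)$ has full row rank $e=n-s+m<n$ at $x_0$. Let
$\Lambda$ consist of $m$ of the coordinates $x'$. Consider the minor of the Jacobian matrix of
$(F,f+\eta\Lambda)$ at $x_0$, taken on the columns of $x''$ and $\Lambda$. It is a polynomial of degree
$m$ in $\eta$, with leading coefficient $\pm J(x_0)$. So it is nonzero at one of any $m+1$ values of
$\eta$ in $(0,\varepsilon/(4R)]$. Replace $f$ by $f+\eta\Lambda$. This changes $f(x)-f(x_0)$ by at most
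$\varepsilon/2$ when $\norm{x-x_0}\le2R$.

Add one further column to these $e$ columns. On the $e+1$ corresponding coordinates, let $W$ be the
vector of signed maximal minors of this part of the Jacobian matrix. On the other coordinates, let
$W$ be zero. Then $W(x_0)\neq0$, and $\partial F=0$, $\partial f=0$ by Laplace expansion.

\emph{Keeping $g$ and $J$ away from zero.}
Let $C_0\ge1$ bound $|g/g(x_0)|$ and $|J/J(x_0)|$ within distance $2R$ of $x_0$, and let
$k=\lceil\log_2(3C_0)\rceil$. Apply Proposition~\ref{prop:flow} to $W$, the map $(F,f)$ and the
polynomial $g^kJ$, with an accuracy $\varepsilon'$ chosen below. Along the resulting path,
$$|g/g(x_0)|\ge(3C_0)^{-1/k}\ge1/2,\qquad|J/J(x_0)|\ge C_0^{-k}/3 .$$
So we can compute in advance a number $C\ge1$, of polynomial bit length and independent of
$\varepsilon'$, with two properties. It bounds the norm of $(\partial F/\partial x'')^{-1}$ along the
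path. It also bounds the second derivative of $F$ within distance $2R+1$ of $x_0$. Take
$$\varepsilon_1=\min\big(\varepsilon,1/(2C^2)\big),\qquad\varepsilon'=\varepsilon_1/(2C).$$
As $\varepsilon'\le\varepsilon/2$, the three inequalities of the theorem hold at the endpoint $x$.

\emph{Staying on $\V$.}
For $z$ on the path, consider the map
$$v\longmapsto v-\Big(\frac{\partial F}{\partial x''}(z)\Big)^{-1}F(z',z''+v)$$
on the ball $\norm v\le\varepsilon_1$. Its derivative has norm at most $1/2$, and it moves $0$ by at most
$C\varepsilon'=\varepsilon_1/2$. So it has a unique fixed point $v(z)$, which is continuous in $z$ and
vanishes at $z=x_0$. The point $y(z)=(z',z''+v(z))$ satisfies $F=0$. The bound on the derivative shows
that it also satisfies $J\ne0$.

Thus $y(z)$ traces a path of smooth points of $\{F=0\}$, starting at $x_0$. A smooth point lies on only
one irreducible component, and the component through $x_0$ is $\V$. So the whole path lies in $\V$, and
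$y=y(x)$ has the required properties.\qed

\section{Applications and lower bounds}\label{sec:app}

\subsection{Intersections of cones and linear structures}

\paragraph{Proof of Theorem~\ref{Dthm}.}
We may assume $\varepsilon\le1$. Apply Theorem~\ref{theo:max} to $\V=\V_1\times\V_2$, with
$f(x,X)=A(x)-X$, $g=1$ and accuracy $1$. This is allowed, since $f$ has $n_2<\dim\V$ components. Let
$C$ be an integer such that $C-2$ bounds $\norm f$ at the base point. The output $(x,X)$ satisfies
$$\dist(x,\V_1)\le1,\qquad\dist(A(x),\V_2)\le C,\qquad\norm X\le\norm{A(x)}+C .$$
If $\norm x\le C/\varepsilon$, the last inequality bounds $\norm{(x,X)}$ by a computable number of
polynomial bit length, independent of $R$. So a choice of $R$ of polynomial bit length forces
$\norm x>C/\varepsilon$. Return $x/\theta$, where $\theta$ is an integer between $\norm x$ and
$2\norm x$. The conclusion follows because $\V_1,\V_2$ are cones and $A$ is homogeneous of degree at
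least $1$.\qed

\paragraph{Proof of Theorem~\ref{A}.}
Let $d=\dim E$. Compute an orthogonal basis $E_1,\dots,E_d$ of $E$ over $\Qi$, scaled so that
$\norm{E_j}\ge1$. Apply Theorem~\ref{Dthm} with $\V_1=\C^d$, $\V_2=\Db$, $A(x)=\sum_jx_jE_j$ and accuracy
$\varepsilon/2$. Its dimension hypothesis reads $d+pq-c>pq$. The matrix $M=A(x)$ lies in $E$, and
satisfies $\norm M\ge1/2$ and $\delta(M)\le\varepsilon/2$. So it solves Problem~1.

Now let $\varepsilon\le\mu(E)/25$, and scale $M$ to norm $1$. Then $\delta(M)<\mu(E)$, so \eqref{eq:mu}
gives $\alpha(M)^2\sigma_r(M)\ge\mu(E)$. Hence $\beta(M)\le1/25$, and Proposition~\ref{prop:alpha}
applies.\qed

\subsection{Affine structures}

\paragraph{Proof of Theorem~\ref{C}.}
Let $\pi(X)=X-\Pi_E(X)$ and $\Delta=\norm{\pi(X_0)}$. If $\Delta=0$, return $X_0$. The affine map $\pi$
takes values in a vector space of dimension $m\le pq-c$. On that space, choose coordinates over $\Qi$
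whose Euclidean norm dominates the Frobenius norm. Let $R=5\rho/4$. Choose positive rationals $\eta$ and
$\theta$ of polynomial bit length such that
$$\eta\le\min(\Delta,\rho,\varepsilon)/100,\qquad\theta R/2-1\ge4\Delta/\varepsilon .$$
Apply Theorem~\ref{theo:max} to $\V=\Db\times\C$, with base point $(X_0,0)$, accuracy $\eta$, and
$$g(X,t)=1+\theta t,\qquad f(X,t)=(1+\theta t)\,\pi(X).$$
Let $(\widehat X,t)$ be the output, and let $(X,t)\in\V$ be the associated point $y$. The matrix $X$ has
rank $r$. It is computed exactly by replacing the lower right block of $\widehat X$ with
$\widehat X_{21}\widehat X_{11}^{-1}\widehat X_{12}$. We have $\norm{X-X_0}\le2R+\eta\le3\rho$. Since
$|1+\theta t|\ge1/2$, we also have
$$\dist(X,E)\le\frac{\Delta+\eta}{|1+\theta t|}+\eta\le3\Delta .$$
If $|t|\ge R/2$, the middle expression is at most $\varepsilon$. Otherwise
$\norm{X-X_0}\ge\frac{\sqrt3}2R-\eta\ge\rho$.\qed

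\subsection{Sharpness}

We reduce from the following problem. Given distinct integers $a_1,\dots,a_n$ and $0<k<n$, is there a
set $I$ of $k$ indices with $\sum_{i\in I}a_i=0$? It is NP-hard. Indeed, the usual reduction from exact
cover by 3-sets~\cite{GJ} to subset sum produces distinct numbers and solutions of a known cardinality
$k$. A target $t$ is then removed by replacing $a_i$ with $ka_i-t$.

Let $p=k+1$, $q=n-k+1$ and $r=1$, so that $pq=c+n+1$. Index rows and columns from $0$. Identify
$x\in\C^p$ with the polynomial $\sum_jx_jz^{k-j}$, and $y\in\C^q$ with $\sum_ly_lz^{n-k-l}$. The map
$$S(X)=\sum_{j,l}X_{jl}\,z^{n-j-l}$$
is onto the polynomials of degree at most $n$, and $S(xy^\intercal)=x(z)y(z)$. Define
$$E_+=\{X:S(X)(a_i)=0\text{ for all }i\},\qquad E_-=\{X\in E_+:X_{10}=0\}.$$
Then $\dim E_+=c+1$. The difference of matrix units $e_{10}-e_{01}$ lies in $E_+$ and not in $E_-$, so
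$\dim E_-=c$. The matrices of rank one in $E_+$ are the nonzero multiples of the matrices
$$X_I=x_Iy_I^\intercal,\qquad x_I=\prod_{i\in I}(z-a_i),\quad y_I=\prod_{i\notin I}(z-a_i),\quad|I|=k .$$
They satisfy $(X_I)_{00}=1$ and $(X_I)_{10}=-\sum_{i\in I}a_i$.

\paragraph{Proof of Theorem~\ref{Ethm}.}
(i) The space $E_-$ contains a matrix of rank one exactly when the instance is positive. Suppose that it
is negative. On a matrix $xy^\intercal$, the $n+1$ equations of $E_-$ are products $L_i(x)L'_i(y)$, where
$$L_0(x)=x_1,\quad L'_0(y)=y_0,\qquad L_i(x)=x(a_i),\quad L'_i(y)=y(a_i)\quad(1\le i\le n).$$
Any $q$ of the $L_i'$ are independent. As the instance is negative, any $p$ of the $L_i$ are independent
too. These forms have integer coefficients of polynomial bit length. By Cramer's rule there is a
computable $\xi=2^{-\poly}$ such that, for unit vectors $x$ and $y$, at most $p-1$ of the $|L_i(x)|$ and
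at most $q-1$ of the $|L'_i(y)|$ are below $\xi$. Since $p+q-2=n$, some product has modulus at least
$\xi^2$.

So every unit matrix of rank one is at distance more than a computable $\varepsilon=2^{-\poly}$ from $E_-$.
For a unit matrix $M\in E_-$, the matrix $\widetilde M/\lVert\widetilde M\rVert$ is at distance $\delta(M)$
from the line $\C M$. Hence $\delta(M)>\varepsilon$.

(ii) The real and imaginary parts of the products $L_i(x)L'_i(y)$ are $2n+2$ real bilinear forms on
$\R^{2p}\times\R^{2q}$. They define a space of real $2p\times2q$ matrices of dimension at least
$$4pq-2n-2=(2p-1)(2q-1)+1 .$$
Its matrices of rank one correspond to the pairs of nonzero vectors $x,y$ on which all the products
vanish. The argument of (i) gives the gap.

(iii) Let $A=\sum_i|a_i|$, let $\theta\ge2A$ be an integer, and construct $E_+$ from the numbers
$a_i/\theta$. Since $x_I$ and $y_I$ are coprime, $S$ maps the tangent space at $X_I$ onto all polynomials
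of degree at most $n$. As $\ker S\subset E_+$, every $X_I$ is transversal. So $\mu(E_+)>0$.

Fix any $I_0$, and let $M=X_{I_0}-(X_{I_0})_{10}\,(e_{10}-e_{01})\in E_+$. Then $M_{00}=1$, $M_{10}=0$ and
$M_{01}=-\sum_ia_i/\theta$. Note that $|(X_I)_{jl}|\le(A/\theta)^{j+l}$ for every $I$.

If some $I$ has zero sum, then $M$ and $X_I$ agree in the entries with $j+l\le1$. Hence
$\norm{M-X_I}\le2\sqrt{pq}\,A^2/\theta^2$. Otherwise, for every $I$ and every $t\in\C$,
$$\norm{M-tX_I}^2\ge|1-t|^2+|t|^2/\theta^2\ge1/(1+\theta^2).$$
The ratio of the distances in the two cases is thus at least $\theta/(4\sqrt{pq}\,A^2)$. For a suitable
$\theta$ of polynomial bit length, it exceeds the square of $2^{(pq)^a}$.\qed

\end{document}
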